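# Piecewise Linear Functions and a Variable Metric Method: Sharp Rates in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Lewis and Zhang proved that the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method cannot stall at a nonstationary point of a maximum of two affine functions. We consider convex piecewise linear functions of two variables, with any number of pieces, and determine the worst-case rate of the method under Armijo–Wolfe steps. Along any infinite run whose values are bounded below, every cluster point has zero in the affine hull of its subdifferential. The values approach their limit, which need not be the minimum, at least as fast as $\exp(-c\sqrt k)$, where $k$ counts iterations. The exponent $1/2$ is exact: for every maximum of three linear functions with a unique minimizer, suitable initial data and Armijo–Wolfe steps give convergence no faster than $\exp(-C\sqrt k)$. For Armijo parameters between $1/4$ and $1/2$, we also give an example in which the standard bisection line search is this slow when $k$ counts function evaluations. By contrast, on every norm in the plane, all infinite runs converge R-linearly, at a rate per iteration that depends only on the line search parameters.

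**Keywords** BFGS · Nonsmooth · Line search · Piecewise linear function · Rate of convergence

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

## 1 Introduction

Our subject is the speed of the unmodified BFGS method on convex piecewise linear functions. For smooth convex objectives with bounded level sets, convergence under an Armijo–Wolfe line search goes back to Powell [1]. On nonsmooth objectives, Lewis and Overton [2] observed linear convergence in many experiments, and asked whether it holds with probability one under random initialization [2, Challenge 7.1]. They proved a linear rate for the absolute value and, with an exact line search, for the Euclidean norm in the plane.

We start from the work of Lewis and Zhang [3]. They exhibited linearly convergent exact-line-search sequences for $u^2+\max\{v,-av\}$. They also proved that the inexact-line-search method cannot converge on the ridge $|u|+v$ [3, Proposition 4.2], and proposed this as the beginning of a theory for piecewise linear functions. Xie and Wächter [4] then showed that the method terminates finitely on a ridge. Guo and Lewis [5] proved convergence for certain functions that are nonsmooth only at the minimizer, and Gebken [6] obtained stationarity results under assumptions on the eigenvalues of the BFGS matrices.

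The closest work to ours is that of Xie [7]. He proves convergence on all norms, and local convergence near a unique minimizer of a convex piecewise linear function. For a class of planar max-functions, he shows that some cluster point has zero in the affine hull of its subdifferential. He also constructs a run converging to a nonoptimal vertex of a convex piecewise linear function in the plane, so the affine hull cannot be replaced by the subdifferential itself. These convergence theorems are qualitative. Concerning rates, Chen [8] constructs semialgebraic functions on $\mathbb R^4$ with linear convergence factors arbitrarily close to one.

We prove the following results for infinite runs.

- On any convex piecewise linear function in the plane, if the values are bounded below, then *every* cluster point has the affine hull property, and the values come within $\varepsilon$ of their limit in $O(\log^2(1/\varepsilon))$ iterations (Theorem 4.1).
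- This bound is attained, for suitable initial data and Armijo–Wolfe steps, on every maximum of three linear functions in the plane with a unique minimizer (Theorem 5.1). Thus linear convergence can fail at the simplest sharp minimum.
- On every norm in the plane, polyhedral or not, convergence is R-linear, at a rate independent of the norm (Theorem 6.1).

The rate theorems are confined to two variables. Our slow sequences use special initial data, so they do not settle the probabilistic question in [2].

Section 2 fixes notation. Section 3 gives a quantitative form of the ridge theorem in any dimension, and Sect. 4 deduces the upper bound. Section 5 contains the matching lower bound, together with an example for the bisection line search when $1/4<c_1<1/2$. Section 6 treats norms.

## 2 Line-Search BFGS Sequences

Vectors are columns, although we write their entries as $(u,v)$, and $|\cdot|$ is the Euclidean norm. Fix $0<c_1<c_2<1$ and a convex function $f:\mathbb R^n\to\mathbb R$.

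A *BFGS sequence* is an infinite sequence of points $x_k$ at which $f$ is differentiable, with values $f_k$ and gradients $g_k\ne0$, generated from a positive definite matrix $H_0$ by
$$s_k=x_{k+1}-x_k=-\alpha_kH_kg_k,\qquad y_k=g_{k+1}-g_k,\qquad \sigma_k=y_k^Ts_k,$$
$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{\sigma_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{\sigma_k}\Big)+\frac{s_ks_k^T}{\sigma_k}.$$
Put $q_k=g_k^TH_kg_k$ and $d_k=-g_k^Ts_k=\alpha_kq_k$. The step length $\alpha_k>0$ may be any number satisfying the Armijo and weak Wolfe conditions
$$f_k-f_{k+1}\ge c_1d_k,\qquad \sigma_k\ge(1-c_2)d_k. \tag{1}$$
This definition is invariant under affine changes of variables.

The matrices $H_k$ remain positive definite, and
$$H_{k+1}y_k=s_k,\qquad w^TH_{k+1}w=w^TH_kw\quad\text{whenever }w^Ts_k=0. \tag{2}$$
Write $B_k=H_k^{-1}$ and $\hat B_k=B_k-g_kg_k^T/q_k$. The standard formulas [9] give
$$B_{k+1}=\hat B_k+\frac{y_ky_k^T}{\sigma_k},\qquad \hat B_k\succeq0,\qquad \hat B_ks_k=0,\qquad \frac{\det H_{k+1}}{\det H_k}=\frac{d_k^2}{q_k\sigma_k}. \tag{3}$$

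Let $\ell_k$ be the linearization of $f$ at $x_k$, and set
$$U_{k+1}=(\ell_{k+1}-\ell_k)(x_{k+1})=f_{k+1}-f_k+d_k.$$
Convexity and (1) imply
$$\sigma_k=U_{k+1}+(\ell_k-\ell_{k+1})(x_k)\ge U_{k+1}\ge0,\qquad U_{k+1}\le(1-c_1)d_k. \tag{4}$$
The last inequality is equivalent to the Armijo condition.

For $k\ge1$ define
$$\delta_k=\frac{g_k^Ts_{k-1}}{\sigma_{k-1}}=1-\frac{d_{k-1}}{\sigma_{k-1}}<1,\qquad h_k=g_k-\delta_ky_{k-1},\qquad t_k=h_k^TH_kh_k.$$
Then $h_k^TH_ky_{k-1}=h_k^Ts_{k-1}=0$, so
$$q_k=t_k+\delta_k^2\sigma_{k-1}. \tag{5}$$

We shall use the energy identity of Xie [7, Lemma 2], in the following form. If $\ell_k(z)=\ell_{k+1}(z)$, then (3) gives
$$(x_{k+1}-z)^TB_{k+1}(x_{k+1}-z)=(x_k-z)^T\hat B_k(x_k-z)+\frac{U_{k+1}^2}{\sigma_k}. \tag{6}$$
By (4), the last term is at most $d_k$.

When $f$ is positively homogeneous, we also need a vector version of this identity. Put $\nu_k=\hat B_kx_k$ and $a_k=f_k/q_k$. Since $\ell_k(x)=g_k^Tx$, (3) gives
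$$B_kx_k=\nu_k+a_kg_k=\nu_{k-1}+\frac{U_k}{\sigma_{k-1}}y_{k-1},\qquad \nu_k^Ts_k=0,\qquad \nu_k^Tx_k\ge0. \tag{7}$$

## 3 BFGS on a Ridge

In this section $f$ is a maximum of finitely many affine functions on $\mathbb R^n$, called *pieces*. We assume that each piece agrees with $f$ on some nonempty open set. Then $\ell_k$ is the only piece active at $x_k$, and $\ell_{k+1}\ne\ell_k$ by (1).

For $k\ge1$, we call step $k$ a *return* if $\ell_{k+1}=\ell_{k-1}$, and a *turn* otherwise. The results of this section also apply to finite runs.

### 3.1 Consecutive Returns

The following recurrences are close to those of Xie and Wächter [4]. We keep track of the factor $1-c_1$, which yields explicit bounds.

**Proposition 3.1** *Suppose step $k$ is a return. Then $\delta_k>0$ and, with $\rho_k=(1-\delta_{k+1})/\delta_k$,*
$$\sigma_k=U_k+U_{k+1},\qquad q_k=(1-\delta_{k+1})\delta_k\sigma_{k-1}, \tag{8}$$
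$$1-\delta_{k+1}-\delta_k=\frac{t_k}{\delta_k\sigma_{k-1}},\qquad \rho_k=\frac{q_k}{q_k-t_k},\qquad t_{k+1}=\rho_kt_k, \tag{9}$$
$$\delta_{k+1}\sigma_k\le U_k,\qquad \delta_{k+1}U_{k+1}\le(1-c_1)\rho_k\delta_kU_k. \tag{10}$$

*Proof* Since $y_k=-y_{k-1}$, (2) gives $\sigma_k=\alpha_k\delta_k\sigma_{k-1}$. Hence $\delta_k>0$, and (8) follows from (4) and $1-\delta_{k+1}=\alpha_kq_k/\sigma_k$. The first two equations in (9) then follow from (5).

The vector
$$h_{k+1}=h_k-(1-\delta_{k+1}-\delta_k)y_{k-1}$$
is orthogonal to $s_k$. Thus (2) gives $t_{k+1}=t_k+t_k^2/(\delta_k^2\sigma_{k-1})=\rho_kt_k$.

Next, $\delta_{k+1}\sigma_k=\sigma_k-d_k\le\sigma_k-U_{k+1}=U_k$. The second inequality in (10) is trivial if $\delta_{k+1}\le0$. Otherwise, multiply $U_{k+1}\le(1-c_1)(1-\delta_{k+1})\sigma_k$ by $\delta_{k+1}$ and use the first. □

**Proposition 3.2** *Suppose the $N$ steps $i,\dots,i+N-1$ are returns.*

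1. *If $g_{i-1}$ and $g_i$ are linearly independent, then $t_i>0$ and*
$$N\le3+\frac1{c_1}\ln\max\Big\{1,\frac{\delta_iU_i}{t_i}\Big\}.$$
2. *If $d_k\le1$ for $i-1\le k<i+N$, and $q_k\ge q$ for $i\le k<i+N$, where $0<q\le1$, then*
$$N\le3+\frac2{c_1}\ln\frac8{c_1q^2}.$$

*Proof* We may assume $N\ge4$. Set $j=i+N-3$. The numbers $\delta_j,\delta_{j+1},\delta_{j+2}$ are positive, so (8) and (10) give
$$q_j<\delta_j\sigma_{j-1},\qquad q_{j+1}<\delta_{j+1}\sigma_j\le U_j. \tag{11}$$

For part 1, independence implies $h_i\ne0$, so $t_i>0$. By (9) and (10), the quantity $\psi_k=\delta_kU_k/t_k$ satisfies $\psi_{k+1}\le(1-c_1)\psi_k$ at each return. By (5) and (11),
$$\rho_jt_j=t_{j+1}<(1-\delta_{j+1})\delta_{j+1}\sigma_j\le\rho_j\delta_jU_j.$$
Hence $1<\psi_j\le(1-c_1)^{N-3}\psi_i$, as required.

For part 2, put $\eta=c_1q/2$ and $\Psi_k=\delta_kU_k/(t_k+\eta)$. At each return,
$$\Psi_{k+1}\le\frac{(1-c_1)\delta_kU_k}{t_k+\eta(1-t_k/q_k)}\le\frac{1-c_1}{1-\eta/q_k}\Psi_k\le\Big(1-\frac{c_1}2\Big)\Psi_k.$$
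Clearly $\Psi_i\le1/\eta$. We also have $\sigma_{j-1}=U_{j-1}+U_j\le2$ and $t_j+\eta\le2q_j$, so (11) gives $\Psi_j\ge q/4$. The bound follows. □

On a maximum of two affine functions, every step after the first is a return. Part 1 therefore contains the ridge results of [3, 4], with an explicit iteration bound.

### 3.2 Leaving a Ridge

We next show that a turn can occur only where three pieces are nearly active, on the scale of the recent decreases in value.

**Proposition 3.3** *Suppose step $k\ge2$ is a turn, and let $D=\max\{d_{k-2},d_{k-1},d_k\}$. At one of the points $x_{k-1},x_{k+1}$, three distinct pieces have values within $3D/c_1$ of $f$. These pieces include $\ell_{k-1}$, $\ell_k$ and the piece active at that point.*

*Proof* Suppose first that $y_{k-1}^Ts_k\le d_k/c_1$. At $x_{k+1}$ we have
$$f-\ell_k=U_{k+1}\le D,\qquad f-\ell_{k-1}=U_{k+1}+U_k+y_{k-1}^Ts_k\le3D/c_1.$$
So the pieces $\ell_{k-1},\ell_k,\ell_{k+1}$ have the required property.

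Now suppose $y_{k-1}^Ts_k>d_k/c_1$. Since $y_{k-1}^Ts_k=-\alpha_k\delta_k\sigma_{k-1}$, we have $\delta_k<0$ and $q_k<c_1|\delta_k|\sigma_{k-1}$. By (5),
$$|\delta_k|<c_1,\qquad t_k<c_1^2\sigma_{k-1},\qquad \sigma_{k-1}<d_{k-1}<(1+c_1)\sigma_{k-1}.$$
If step $k-1$ were a return, (9) would give
$$t_k\ge\frac{t_{k-1}}{\delta_{k-1}}=(1-\delta_k-\delta_{k-1})\sigma_{k-2}\ge d_{k-2}.$$
Then (8) and (4) would give the contradiction
$$\sigma_{k-1}\le(1-c_1)(d_{k-2}+d_{k-1})<(1-c_1)(c_1^2+c_1+1)\sigma_{k-1}<\sigma_{k-1}.$$
Hence $\ell_{k-2},\ell_{k-1},\ell_k$ are distinct. At $x_{k-1}$, (4) gives $f-\ell_{k-2}\le d_{k-2}$ and $f-\ell_k\le\sigma_{k-1}<d_{k-1}$. □

## 4 Piecewise Linear Functions in the Plane

Following [7], we call $z$ *affine-critical* if zero lies in the affine hull of $\partial f(z)$.

**Theorem 4.1** *Let $f:\mathbb R^2\to\mathbb R$ be convex and piecewise linear, and let $(x_k)$ be a BFGS sequence with $\bar f=\lim f_k>-\infty$.*

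1. *Every cluster point of $(x_k)$ is affine-critical.*
2. *There is a constant $c>0$, depending only on $f$ and $c_1$, such that*
$$f_k-\bar f\le\exp(-c\sqrt k)\quad\text{for all large }k.$$
3. *If exactly one affine-critical point $\bar x$ has value $\bar f$, then $|x_k-\bar x|=O(\exp(-c\sqrt k))$.*

*Proof* Subtract a constant so that $\bar f=0$. Then $f_k>0$ and $d_k\le f_k/c_1$, so
$$\ell_k(x_k)=f_k,\qquad |\ell_{k-1}(x_k)|=|f_{k-1}-d_{k-1}|\le f_{k-1}/c_1. \tag{12}$$
We may discard finitely many iterates whenever convenient. In particular, assume that $d_k\le1$ for all $k$, and that every pair $(\ell_{k-1},\ell_k)$ that occurs does so infinitely often.

*Triples of pieces.* Define the *spread* of three distinct pieces at $x$ to be their largest value minus their smallest. Suppose their gradients are collinear. Then the middle piece differs from a convex combination of the other two by a constant. This constant is positive, because the middle piece is somewhere the only active one. So the spread is bounded away from zero.

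If the gradients are not collinear, the three pieces agree at exactly one point $z$, and their spread is at least a positive multiple of $|x-z|$.

*Cluster points.* Suppose a cluster point $z$ is not affine-critical. Take a subsequence converging to $z$ along which $(\ell_{k-1},\ell_k)=(\ell,\ell')$ is constant. By (12), both pieces are active at $z$. Since $z$ is not affine-critical, their gradients are linearly independent, and no third piece is active there.

Suppose there were infinitely many turns $k$ with $\{\ell_{k-1},\ell_k\}=\{\ell,\ell'\}$. Proposition 3.3 would give points at which $\ell$, $\ell'$ and some third piece all tend to zero. These points would converge to $z$, making the third piece active at $z$, which is impossible. Thus the sequence eventually alternates between $\ell$ and $\ell'$ forever. This contradicts Proposition 3.2(1), and proves part 1.

*Counting turns.* There is a constant $\chi>0$, depending only on $f$, such that for large $k$ every triple containing $\ell_k$ has spread at least $\chi f_k$ at $x_k$. This is clear for collinear gradients. Otherwise, if $z$ is the point where the three pieces agree, then for large $k$
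$$|g_k|\,|x_k-z|\ge|f_k-\ell_k(z)|\ge f_k.$$

By Proposition 3.3 and (1), every sufficiently late turn $k$ satisfies
$$f_{k-2}\ge(1+c_1^2\chi/3)f_{k+1}.$$
Put $L_K=\ln(1/f_K)$, which tends to infinity. Summing logarithms, we find that for large $K$
$$\text{at most }C_1L_K\text{ of the first }K\text{ steps are turns.} \tag{13}$$
Here and below, the constants $C_i$ depend only on $f$ and $c_1$.

*Reference points.* Call $k$ *regular* if $g_{k-1}$ and $g_k$ are linearly independent. In that case let $z_k$ be the common zero of $\ell_{k-1}$ and $\ell_k$. There are finitely many such points, and (12) gives
$$|x_k-z_k|=O(f_{k-1})\quad\text{for regular }k. \tag{14}$$

If $k$ is not regular, then $g_k=\beta g_{k-1}$ with $\beta\ne0,1$. The pair recurs, so (12) forces $\ell_k=\beta\ell_{k-1}$. Each of these pieces is active at a point where $f>0$, so $\beta<0$. Moreover $g_k$ is parallel to $y_{k-1}$, so $s_k$ is parallel to $s_{k-1}$ by (2). In this case set $z_k=z_{k-1}$.

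To start this definition, discard iterates so that $1$ is regular. If no index is regular, take $z_k$ to be a fixed zero of $\ell_0$. In all cases $\ell_{k-1}(z_k)=\ell_k(z_k)=0$.

*A lower bound on $q_k$.* Let $E_k=(x_k-z_k)^TB_k(x_k-z_k)$. If $z_{k+1}=z_k$, then (6) gives $E_{k+1}\le E_k+d_k$.

Suppose $z_{k+1}\ne z_k$. Then $k+1$ is regular and step $k$ is a turn. Let $j\le k$ be the last regular index; note that $j\to\infty$ as $k\to\infty$. The points $x_j,\dots,x_{k+1}$ lie on one line, $z_j=z_k$, and $\ell_k$ is a multiple of $\ell_j$.

Choose affine coordinates, from a fixed finite list, in which $z_k=(0,0)$, $z_{k+1}=(1,0)$, and the second coordinate is $\ell_j$. By (12) and (14),
$$x_j=(o(1),f_j),\qquad x_{k+1}=(1+o(1),\zeta),\qquad |\zeta|\le C_2f_j.$$
The vertical distance from the line to $z_k$ is therefore $(1+o(1))f_j$, and the vertical distance to $z_{k+1}$ is at most $(C_2+o(1))f_j$.

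Since $\hat B_ks_k=0$, the function $z\mapsto(x_k-z)^T\hat B_k(x_k-z)$ is a multiple of the squared vertical distance from $z$ to this line. So (6) gives $E_{k+1}\le C_3E_k+d_k$ for large $k$.

Now (13) and $\sum d_k<\infty$ imply that $E_k\le e^{C_4L_K}$ for $1\le k\le K$, when $K$ is large. Since $g_k^T(x_k-z_k)=f_k$, the Cauchy–Schwarz inequality gives
$$q_k\ge f_k^2/E_k\ge e^{-(C_4+2)L_K}\qquad(1\le k\le K).$$

*The rate.* By Proposition 3.2(2), each block of consecutive returns among the first $K$ steps has length at most $C_5L_K$. With (13), this gives $K\le C_6L_K^2$ for all large $K$, which proves part 2.

For part 3, suppose first that every index is regular. By (14), each $z_k$ is a cluster point, so it equals $\bar x$, and (14) gives the estimate. If some index is not regular, then $f\ge\max\{\ell_{k-1},\beta\ell_{k-1}\}\ge0$. Thus $\inf f=0$, and this infimum is attained. Minimizers are affine-critical, so $\bar x$ is the unique minimizer. Piecewise linearity then gives $|x_k-\bar x|=O(f_k)$. □

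In particular, suppose $f$ has a unique minimizer, and $f(x_0)$ is below the value at every other affine-critical point. Then every BFGS sequence starting at $x_0$ converges to the minimizer at the stated rate.

## 5 Slow Convergence with Three Pieces

### 5.1 The Matching Lower Bound

The proof above multiplies two logarithms: the number of ridges visited, and the time spent on each. We now show that both are needed.

**Theorem 5.1** *Let $f$ be a maximum of finitely many linear functions on $\mathbb R^2$. Suppose some three consecutive vertices of the polygon $\partial f(0)$ span a triangle with zero in its interior. For any $0<c_1<c_2<1$, there are a BFGS sequence $x_k\to0$ and a constant $C$ such that*
$$f(x_k)\ge\exp(-C\sqrt k)\qquad(k\ge1).$$

*Proof* Let the vertices be $g^1,g^0,g^2$, in order, and use the coordinates $u=(g^0-g^1)^Tx$ and $v=(g^0-g^2)^Tx$. The gradients become
$$g^0=(\gamma_1,\gamma_2),\qquad g^1=(\gamma_1-1,\gamma_2),\qquad g^2=(\gamma_1,\gamma_2-1),$$
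with $\gamma_1,\gamma_2>0$ and $\gamma_1+\gamma_2<1$. In a conical neighborhood of the positive $v$-axis, the gradient is $g^0$ for $u>0$ and $g^1$ for $u<0$. The symmetric statement holds near the positive $u$-axis.

Put $\gamma=\min\{\gamma_1,\gamma_2\}$ and $\theta=(1-c_1)\gamma/2$. Fix $0<\mu\le\theta/2$ so small that
$$\Lambda:=(1-\mu)\min\Big\{\frac{1-\gamma_1}{\gamma_2},\frac{1-\gamma_2}{\gamma_1}\Big\}>1.$$

We build the sequence in cycles. Up to an exchange of coordinates, each cycle starts in a state
$$x_k=(u_*,v_*),\quad 0<-v_*\le\frac{u_*}{\sqrt R},\qquad \nu_k=R(m,1),\quad \frac{\mu\gamma}2\le m\le\mu, \tag{15}$$
with $R$ large. All asymptotic estimates below hold as $R\to\infty$, uniformly over these states.

To obtain the first state, take $x_0=(1,-1/R)$, $\nu=R(\mu,1)$ and
$$B_0=\frac{\nu\nu^T}{\nu^Tx_0}+g^2(g^2)^T.$$
Then $q_0=1$ and $\nu_0=\nu$.

*The long step.* By (7), the search direction in state (15) is a positive multiple of $(-1,m)$. The search line meets the $v$-axis at height $V=(m+o(1))u_*$. Step to the point with $u=-VR^{-1/4}$.

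The actual decrease is $(\gamma_1-\gamma_2m+o(1))u_*$, while $d_k=(\gamma_1+(1-\gamma_2)m+o(1))u_*$. Since $\mu<(1-c_1)\gamma$, the Armijo condition holds. The new directional derivative is positive, so the Wolfe condition holds too.

*The zigzag.* Suppose for the moment that the current iterate $x_i$ satisfies
$$x_i=V(o(1),1+o(1)),\qquad \nu_i=R(m,1)+o(R). \tag{16}$$
The search direction is parallel to $(-1,m')$, where $m'=m+o(1)$, and
$$(g^0)^T(-1,m')\le-\gamma/2,\qquad (g^1)^T(-1,m')\ge\gamma.$$
Hence it points toward the $v$-axis. Consider a step crossing this axis with $0<|u_{i+1}|\le\theta|u_i|$. It satisfies the Wolfe condition, since the directional derivative changes sign. It also satisfies the Armijo condition, since $U_{i+1}=|u_{i+1}|$ and $d_i\ge\gamma|u_i|/2$.

Take $u_{i+1}=-\theta u_i$ until we first have $-VR^{-1/2}\le u_i<0$. This uses $\Theta(\log R)$ steps and leaves $|u_i|\ge\theta^2VR^{-1/2}$. Finish the cycle with two steps, first to $u=bV/R$ and then to $u=-\theta bV/R$. Here $b$ is defined by
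$$\gamma_2^2+(1-\gamma_1+\gamma_2m)^2(1+\theta)b=\frac{\gamma_2^2}{1-\mu}, \tag{17}$$
so it lies between two positive constants.

We verify (16) by induction, for every iterate after the long step except the last one of the cycle. The total movement after the long step is $O(VR^{-1/4})$, which gives the first estimate. The step leading to each such iterate changes $u$ by an amount $|\Delta u|\ge\theta^2VR^{-1/2}$. By (5),
$$q_i\ge\frac{(g_i^Ts_{i-1})^2}{\sigma_{i-1}}\ge\frac{\gamma^2}8|\Delta u|.$$
Thus $a_i=O(\sqrt R)$. By (7), the total change in $\nu$ is $O(\sqrt R\log R)=o(R)$, which gives the second estimate.

*The next state.* Let $x_i$ now be the last iterate of the cycle. Then
$$\sigma_{i-1}=\frac{(1+\theta)bV}R,\qquad \delta_i=1-\gamma_1+\gamma_2m+o(1),\qquad h_i=\gamma_2(m+o(1),1).$$
The vectors $h_i,y_{i-1}$ form an $H_i$-orthogonal basis, so
$$B_i=\frac{h_ih_i^T}{t_i}+\frac{y_{i-1}y_{i-1}^T}{\sigma_{i-1}}.$$
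Consequently $\nu_{i-1}=(h_i^Tx_i/t_i)h_i$. Comparing second coordinates gives $t_i=(\gamma_2^2+o(1))V/R$.

Since $f_i=(\gamma_2+o(1))V$, equations (5) and (17) give $a_i=((1-\mu)/\gamma_2+o(1))R$. By (7),
$$\nu_i=R\Big(m+\frac{(1-\mu)(1-\gamma_1)}{\gamma_2},\ \mu\Big)+o(R).$$
The first entry in parentheses lies between $\Lambda+\mu\gamma/2$ and $3/(2\gamma)$. After exchanging coordinates, we are therefore again in a state (15), with
$$\Lambda R\le R^+\le2R/\gamma,\qquad \mu\gamma/3\le u_*^+/u_*\le1/2.$$

If the initial $R$ is large enough, the construction continues forever and $x_k\to0$. The parameter $R$ grows geometrically, so cycle $j$ has at least a constant times $j$ steps. Iteration $k$ thus lies in a cycle $j=O(\sqrt k)$. Each cycle reduces $f$ by at most a fixed factor, and the result follows. □

The theorem covers every maximum of three linear functions on $\mathbb R^2$ with a unique minimizer. It also covers the tilted norm
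$$|u|+|v|+\beta_1u+\beta_2v,\qquad 0<\max\{|\beta_1|,|\beta_2|\}<1. \tag{18}$$
Indeed, zero is then interior to the square $\partial f(0)$ and lies off at least one diagonal.

### 5.2 Example: The Bisection Line Search

The line search of [2, 3] first tries $\alpha=1$. It doubles $\alpha$ while the Armijo condition holds and the Wolfe condition fails, and it bisects once the Armijo condition has failed. In the next example each cycle has only three iterations, but the line searches grow longer. The bound therefore concerns function evaluations.

**Proposition 5.1** *Suppose $1/4<c_1<1/2$ and $c_1<c_2<1$. For some $\gamma\in(0,1/2)$ and some initial data, BFGS with the bisection line search, applied to*
$$f(u,v)=\gamma(u+v)+\max\{0,-u,-v\},$$
*generates a BFGS sequence converging to the unique minimizer zero. The value at the current iterate after $N\ge1$ function evaluations is at least $\exp(-C\sqrt N)$, for some constant $C$.*

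*Proof* Use the gradients $g^0,g^1,g^2$ above, with $\gamma_1=\gamma_2=\gamma$. We first prescribe the gradients and step lengths, and only afterwards locate the iterates. Let $\kappa$ be a small power of two, and put $\omega_j=\kappa^22^{-j}$.

*The matrix recursion.* Cycle $j$ begins with a step $A(-1,\mu)$ from gradient $g^2$ to gradient $g^1$. By (2), the resulting matrix has the form
$$\frac A{1+\mu}(-1,\mu)(-1,\mu)^T+T(1,1)(1,1)^T.$$
We prescribe step length $1/4$ leading to $g^0$, and then step length $\kappa\omega_j$ leading to $g^1$. The next cycle begins with step length $\kappa/\omega_j$, leading to $g^2$, and we describe it with the coordinates exchanged.

Write the second and third steps as $A_1(1,-\mu_1)$ and $-A_2(1,-\mu_2)$. The matrices following them have the form
$$A_i(1,-\mu_i)(1,-\mu_i)^T+T_i(0,1)(0,1)^T\qquad(i=1,2).$$
Put $\delta=(1-\gamma+\gamma\mu)/(1+\mu)$ and $e=1-\gamma+\gamma\mu_2$. Computing the search directions and using (2), we obtain
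$$A_1=\frac{\delta A+(1-2\gamma)T}4,\qquad \mu_1=\frac{\delta\mu A-(1-2\gamma)T}{4A_1},\qquad T_1=\frac{A(\mu-\mu_1)^2}{1+\mu}+T(1+\mu_1)^2,$$
$$A_2=\kappa\omega_j\gamma(1-\mu_1)A_1,\qquad \mu_2=\mu_1-\frac{T_1}{(1-\mu_1)A_1},\qquad T_2=A_1(\mu_1-\mu_2)^2+T_1,$$
$$A^+=\frac\kappa{\omega_j}(e\mu_2A_2+\gamma T_2),\qquad \mu^+=\frac{eA_2}{e\mu_2A_2+\gamma T_2},\qquad T^+=\frac{A_2(1-\mu_2\mu^+)^2+T_2(\mu^+)^2}{(1+\mu^+)^2}.$$

Substitute $\mu=\kappa m$ and $T=\omega\xi A$, where $\omega=\omega_j$ and $\omega^+=\omega/2$. Then $m^+$, $\xi^+$ and $\Phi=A^+/(\kappa A)$ are rational functions of $(m,\xi,\gamma,\kappa,\omega)$. For $\xi>0$ and $0<\gamma<1$ they are regular at $\kappa=\omega=0$, where
$$m^+=\frac{(1-\gamma)^2}{4\xi},\qquad \xi^+=\frac{1-\gamma}{2\xi},\qquad \Phi=\gamma\xi.$$

At $\kappa=\omega=0$, the equations $m^+=m$, $\xi^+=\xi$, $\Phi=m$ have the nondegenerate solution
$$\gamma=\frac13,\qquad \xi=\frac1{\sqrt3},\qquad m=\frac1{3\sqrt3}.$$
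By the implicit function theorem, for $\omega=0$ and small $\kappa$ they have a solution $(\gamma,\xi_*,m_*)$ within $O(\kappa)$ of this one. This fixes $\gamma$.

We seek an orbit of the form $(m,\xi)=(m_*,\xi_*)+\omega_jw_j$ in cycle $j$. Its equation is
$$\frac12w_{j+1}+\begin{bmatrix}0&1/3\\0&1\end{bmatrix}w_j=G_j(w_j).$$
Here $G_j(0)$ is bounded uniformly in $j$ and $\kappa$, and $G_j$ has Lipschitz constant $O(\kappa)$ on any fixed ball.

The left side has a bounded right inverse on bounded sequences. For a right side $(b_j)$, take
$$w_j^{(2)}=\sum_{i\ge0}(-1/2)^ib_{j+i}^{(2)},\qquad w_0^{(1)}=0,\qquad w_{j+1}^{(1)}=2b_j^{(1)}-\tfrac23w_j^{(2)}.$$
For small $\kappa$, the contraction principle therefore gives an orbit with $(w_j)$ bounded independently of $\kappa$.

*The iterates.* Since $A^+=O(\kappa A)$, the steps are summable. Define $x_k=-\sum_{i\ge k}s_i$. The three steps of a cycle have sum
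$$A(1-\delta/4)(-1,\mu)+\frac{(1-2\gamma)T}4(1,1)+O(\kappa T).$$
Along our orbit,
$$A^+-\mu A=O(\kappa T),\qquad \delta^+-\delta=O(\omega_j),\qquad T^+=(1+O(\kappa))A_2=O(\kappa T).$$

Let $v_j$ be the second coordinate of the starting point of cycle $j$, in that cycle's coordinates. Adding the steps of two consecutive cycles, the leading terms cancel and leave
$$v_{j+2}-v_j=(1/12+O(\kappa))T,$$
with $T$ taken in cycle $j$. Since $v_j\to0$, it follows that $v_j=-(1/12+O(\kappa))T$.

Working backward from $v_{j+1}$, the $u$-coordinates of the starting point and the next three iterates are, up to factors $1+O(\kappa)$,
$$\tfrac56A,\qquad -\tfrac16A,\qquad \tfrac{11}{12}A_2,\qquad -\tfrac1{12}A_2.$$
The last three points have positive $v$-coordinates of order $\kappa A$. Thus all the prescribed gradients are correct. We start the algorithm after the first step of cycle $0$.

*The line searches.* By (4), a trial passes the Armijo test exactly when its ratio $U/d$ is at most $1-c_1$. If a trial fails this test, so does every longer one, by convexity.

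For the first step of a cycle, the unit trial raises $v$ by $(2/3+O(\kappa))T$, and so makes it positive. All trials from there up to half the prescribed length lie in the open positive quadrant. At these trials $U/d$ and $\sigma/d$ are $O(\kappa)$, so the search doubles. At the prescribed length, $U/d=1/2+O(\kappa)$, and the Armijo test is passed.

For the second step, $U/d=3/4+O(\kappa)$ at $\alpha=1/2$, which fails the test, and $U/d=O(\kappa)$ at $\alpha=1/4$. For the third step, $U/d=13/8+O(\kappa)$ at twice the prescribed length, and $U/d=1/4+O(\kappa)$ at the prescribed length.

Each prescribed step ends with a positive directional derivative, so it passes the Wolfe test. Hence, for small $\kappa$, the search selects exactly the prescribed steps.

The third search in cycle $j$ uses at least $j$ evaluations. Each cycle reduces $f$ by at most a fixed factor, so the bound follows. □

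## 6 Norms in the Plane

The slow sequences above depend on geometric growth of $\nu_k$. We now show that symmetry of the objective prevents this. In particular, setting the tilt in (18) to zero restores linear convergence.

Let $f$ be a norm on $\mathbb R^2$, let $J$ be the rotation through a right angle, and put $\mathcal N(\nu)=f(J\nu)$. The next proposition is a form of the classical fact that passing to the antinorm reverses orthogonality [10].

**Proposition 6.1** *If $x\ne0$, $g\in\partial f(x)$, $\nu^Tx\ge0$ and $a\ge0$, then $\mathcal N(\nu+ag)\ge\mathcal N(\nu)$.*

*Proof* Write $\nu=w+\tau g$, with $w^Tx=0$ and $\tau\ge0$. The vector $Jw$ is a multiple of $x$. By symmetry of $f$, for every real $b$,
$$\mathcal N(w+bg)\ge|g^TJ(w+bg)|=|g^TJw|=\mathcal N(w).$$
So the convex function $b\mapsto\mathcal N(w+bg)$ is nondecreasing on $[0,\infty)$. □

**Theorem 6.1** *There is a constant $\varepsilon>0$, depending only on $c_1$ and $c_2$, such that every BFGS sequence for every norm $f$ on $\mathbb R^2$ satisfies $f(x_k)=O(e^{-\varepsilon k})$. The implied constant may depend on the sequence.*

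*Proof* By John's theorem [11], we can choose coordinates in which $|x|\le f(x)\le2|x|$. Subgradients of $f$ and $\mathcal N$ at nonzero points then have length between $1$ and $2$.

Put $r_k=B_kx_k$ and $\lambda_k=\mathcal N(r_k)-\mathcal N(\nu_k)$. By (7) and Proposition 6.1, $\lambda_k\ge0$ and $|r_{k+1}-\nu_k|\le4$. Hence
$$\sum_{k<K}\lambda_k\le\mathcal N(r_0)+8K. \tag{19}$$

Fix $M>520$ with $(M-9)/(M+8)>\max\{c_2,1/2\}$. Call an index $k\ge1$ *flat* if $a_k\ge M(1+\lambda_k+\lambda_{k+1})$. Call step $k$ *short* if $d_k\le f_k/2$. Every step that is not short satisfies $f_{k+1}\le e^{-c_1/2}f_k$.

*Flat indices.* We claim that
$$g_k^Ts_{k-1}\ge f(s_{k-1})/2\quad\text{if }k\text{ is flat.} \tag{20}$$
Write $r_k=w+\tau g_k$ with $w^Tx_k=0$. By (7),
$$M\le a_k\le\tau\le|r_k|\le\mathcal N(r_k).$$
The convex function $b\mapsto\mathcal N(w+bg_k)$ has average slope $\lambda_k/a_k\le1/M$ on $[\tau-a_k,\tau]$. Its average slope on $[0,\tau]$ is no larger, so
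$$|g_k^TJr_k|=\mathcal N(w)\ge(1-1/M)\mathcal N(r_k).$$
Since $|r_k-\nu_{k-1}|\le4$, we deduce that $\nu_{k-1}\ne0$ and
$$|g_k^TJ\nu_{k-1}|\ge\frac{M-9}{M+8}f(J\nu_{k-1}).$$
The same inequality holds with the parallel vector $s_{k-1}$ in place of $J\nu_{k-1}$. The Wolfe condition gives $g_k^Ts_{k-1}\ge-c_2f(s_{k-1})$, and (20) follows.

*Consecutive flat indices.* We next show that if $k$ and $k+1$ are flat, then step $k$ is not short. Suppose it is. By (20),
$$|\det(g_k,g_{k+1})\det(s_k,x_{k+1})|=d_kf_{k+1}+(f_k-d_k)g_{k+1}^Ts_k\ge\tfrac14|x_{k+1}||s_k|.$$
Thus $|\det(g_k,g_{k+1})|\ge1/4$.

Set $b=M(1+\lambda_{k+1})/4$, so that $a_k,a_{k+1}\ge4b$. Consider
$$\nu=r_{k+1}-bg_{k+1}=\nu_{k+1}+(a_{k+1}-b)g_{k+1}.$$
Then $\nu^Tx_{k+1}>0$ and $\mathcal N(\nu)\ge\mathcal N(r_{k+1})-\lambda_{k+1}$. Since $r_{k+1}^Ts_k=U_{k+1}\le f_k/2$ and $f_{k+1}\ge f_k/2$, we also have
$$\nu^Tx_k\ge a_{k+1}f_{k+1}-U_{k+1}-bf_k\ge(b-\tfrac12)f_k>0.$$

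Take $p\in\partial\mathcal N(\nu)$. By Proposition 6.1, a small move from $\nu$ along $-g_k$ or $-g_{k+1}$ does not increase $\mathcal N$. Hence $p^Tg_k\ge0$ and $p^Tg_{k+1}\ge0$. Convexity gives
$$\mathcal N(\nu)+b\,p^T(g_k+g_{k+1})-8\le\mathcal N(\nu_k+bg_k)\le\mathcal N(\nu_k)+\frac{b\lambda_k}{a_k}\le\mathcal N(r_{k+1})+8+\frac bM.$$
Therefore $p^T(g_k+g_{k+1})\le65/M$. As $|p|\ge1$, this implies $|\det(g_k,g_{k+1})|\le130/M<1/4$, a contradiction.

*Determinants.* We finish with a determinant estimate in the spirit of [1, 7]. Put $\Omega_k=\det H_{k+1}/d_k$. By (1) and (3),
$$\frac{\Omega_k}{\Omega_{k-1}}\le\frac{d_{k-1}}{(1-c_2)q_k}.$$
If $k$ is flat, then (20) and $\sigma_{k-1}\le2f(s_{k-1})$ give $\delta_k\ge1/4$. Hence $q_k\ge\sigma_{k-1}/16\ge d_{k-1}/16$. Consequently
$$\frac{\Omega_k}{\Omega_{k-1}}\le\frac M{1-c_2}\cdot
\begin{cases}1&\text{if }k\text{ is flat},\\ (1+\lambda_k+\lambda_{k+1})\,d_{k-1}/f_k&\text{otherwise.}\end{cases} \tag{21}$$

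By (6), the numbers $x_k^TB_kx_k$ have an upper bound $E$. If step $K$ is short, then
$$h_{K+1}^Tx_{K+1}\ge f_{K+1}-U_{K+1}\ge f_K/2,$$
so $t_{K+1}\ge f_K^2/(4E)$ by the Cauchy–Schwarz inequality. The Gram determinant of $h_{K+1}$ and $y_K$, in the inner product defined by $H_{K+1}$, is
$$t_{K+1}\sigma_K=\det(g_K,g_{K+1})^2\det H_{K+1}\le16\det H_{K+1}.$$
It follows that
$$\Omega_K\ge\frac{(1-c_2)f_K^2}{64E}\quad\text{if step }K\text{ is short.} \tag{22}$$

*The rate.* Let $0<\varepsilon\le c_1/20$. Suppose $K$ is large, step $K$ is short, and $L:=\ln(f_0/f_K)\le\varepsilon K$. At most $2L/c_1\le K/10$ earlier steps fail to be short. Grouping $1,\dots,K$ into consecutive pairs, we see that the set $S$ of indices that are not flat has at least $\lfloor K/2\rfloor-K/10\ge K/3$ elements.

By (1), $\sum_{k=1}^Kd_{k-1}/f_{k-1}\le L/c_1$. The arithmetic–geometric mean inequality and (19) now give
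$$\prod_{k\in S}\frac{d_{k-1}}{f_k}\le e^L\Big(\frac{3\varepsilon}{c_1}\Big)^{K/3},\qquad \prod_{k=1}^K(1+\lambda_k+\lambda_{k+1})\le18^K.$$
Multiplying the inequalities (21) and using (22), we obtain
$$\frac{(1-c_2)f_0^2}{64E\,\Omega_0}\le\Big[\frac{18Me^{3\varepsilon}}{1-c_2}\Big(\frac{3\varepsilon}{c_1}\Big)^{1/3}\Big]^K.$$

Choose $\varepsilon$, depending only on $c_1$ and $c_2$, so that the bracket is less than one. The inequality is then false for large $K$. Hence $f_K\le f_0e^{-\varepsilon K}$ at every sufficiently late short step. Every other step multiplies $f$ by at most $e^{-\varepsilon}$, so $f_k=O(e^{-\varepsilon k})$. □

## 7 Conclusions

In the plane, the two-piece theorem of Lewis and Zhang has a quantitative extension to all convex piecewise linear functions. For infinite Armijo–Wolfe runs with values bounded below, the worst-case number of iterations needed to come within $\varepsilon$ of the limiting value has order $\log^2(1/\varepsilon)$, and three pieces suffice to attain it. On planar norms, $O(\log(1/\varepsilon))$ iterations suffice, although an arbitrarily small tilt of the $\ell_1$ norm destroys that guarantee.

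Three questions remain open here: the worst-case rate in higher dimensions, whether the bisection line search can attain the iteration bound of Theorem 4.1, and whether the slow behavior can occur with positive probability under random initialization.
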